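\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tp}{\intercal}

\title{A Short Proof of the Stochastic Maximum Principle\\ for Constrained Utility Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stochastic maximum principle (SMP) of Wiedermann (2022) for utility maximization in a Brownian market with random coefficients and a closed, convex constraint on the portfolio proportions. We mix wealth processes instead of proportions, and we test optimality against a single strategy: a projected gradient step, stopped when its wealth reaches half or twice that of the candidate. Both implications then follow from one product formula and Fatou's lemma. The original theorem requires one of three additional conditions on the utility function or on difference quotients, and our proof needs none of them. It applies to any concave, nondecreasing, differentiable utility function on $(0,\infty)$, provided that the candidate's wealth times its adjoint process is a martingale and that expected utility is finite for admissible strategies whose wealth stays within a factor of two of the candidate's. Both provisos are contained in the original hypotheses.
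\end{abstract}

\section{Introduction}
\label{section:introduction}

An investor who maximizes the expected utility of terminal wealth chooses an entire process of portfolio proportions, often subject to restrictions such as a ban on short sales. The stochastic maximum principle (SMP) expresses optimality in this problem by a finite-dimensional condition: at almost every time, the portfolio maximizes a linear function over the constraint set $K$. This function is determined by an adjoint backward stochastic differential equation (BSDE), and no Markov property is needed.

Forward-backward characterizations of optimal strategies for general utility functions $U$ were developed in \cite{horst,trivellato}. For closed, convex constraints, Li and Zheng \cite{lizheng} formulated an SMP under assumptions which include that $xU'(x)$ is nondecreasing. Wiedermann \cite[Remark 3.5]{wiedermann} observed that their argument needs the opposite monotonicity. His main theorem \cite[Theorem 3.4]{wiedermann}, on which the deep primal SMP algorithm is built, establishes the principle under integrability assumptions if $xU'(x)$ is nonincreasing, or if certain difference quotients are uniformly integrable or suitably bounded below. Both proofs differentiate along the segment $\pi^*+\varepsilon(\pi-\pi^*)$ of proportions. Utility need not be concave along this segment, which is the reason for the additional conditions. The derivative then has to be localized and converted into a time integral, and the points of $K$ are tested one at a time.

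We prove Wiedermann's theorem, without these additional conditions, by a shorter argument. Utility is always concave along a segment of \emph{wealth processes}, so that monotone convergence yields a first-order inequality at time $T$. This is classical; see \cite[Section 2.2]{kardaras} and, for a dynamic version, \cite[Theorem 2.3]{elkaroui}. The supermartingale argument for sufficiency is classical as well; see \cite[Section 5]{nutz}. Our contribution is a direct passage from the inequality at time $T$ to the pointwise condition, using one competing strategy and one stopping time. The closest counterpart of this step that we know is the drift criterion for the num\'eraire portfolio in \cite[Lemma 2.5]{kk}, which we discuss in Remark \ref{remark:numeraire}.

Section \ref{section:problem} fixes the model. Section \ref{section:smp} contains the theorem, its proof, a comparison with the earlier arguments and the special case of power and logarithmic utility. Section \ref{section:conclusion} concludes.

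\section{The Utility Maximization Problem}
\label{section:problem}

\subsection{The Market Model}

Let $T\in(0,\infty)$, and let $B$ be an $m$-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$ with augmented natural filtration $(\mathcal F_t)_{t\in[0,T]}$. The interest rate $r$, the volatility matrix $\sigma$ and the market price of risk $\theta$ are progressively measurable processes with values in $\R$, $\R^{m\times m}$ and $\R^m$, respectively. We assume that almost all of their paths are bounded, where the bound may depend on the path. This covers both settings of \cite{wiedermann}, namely bounded coefficients with uniformly non-degenerate $\sigma$, and continuous coefficients with invertible $\sigma$. The abbreviation ``a.e.'' refers to $\mathbb P\otimes dt$, and time arguments are usually suppressed.

\subsection{Admissible Strategies and Expected Utility}

Fix an initial capital $x_0>0$ and a nonempty, closed, convex set $K\subseteq\R^m$. The set $\cA$ of admissible strategies consists of the progressively measurable processes $\pi$ with $\pi\in K$ a.e.\ and $\E\int_0^T|\pi|^2\,dt<\infty$. After a change on a null set, we may assume that $\pi\in K$ everywhere. The wealth equation
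\begin{equation}\label{eq:wealth}
dX^\pi=X^\pi\big[(r+\pi^\tp\sigma\theta)\,dt+\pi^\tp\sigma\,dB\big],\qquad X^\pi(0)=x_0,
\end{equation}
has the unique solution
\begin{equation}\label{eq:exponential}
X^\pi=x_0\exp\bigg(\int_0^\cdot\Big(r+\pi^\tp\sigma\theta-\tfrac12|\sigma^\tp\pi|^2\Big)\,dt+\int_0^\cdot\pi^\tp\sigma\,dB\bigg)>0.
\end{equation}

\begin{definition}\label{definition:problem}
Let $U:(0,\infty)\to\R$ be concave, nondecreasing and differentiable. For $\pi\in\cA$, set
\[
J(\pi):=\E\big[U(X^\pi(T))\big],
\]
with $J(\pi):=-\infty$ if the negative part of $U(X^\pi(T))$ is not integrable. A strategy $\pi^*\in\cA$ is optimal if $J(\pi)\le J(\pi^*)$ for all $\pi\in\cA$.
\end{definition}

\section{The Stochastic Maximum Principle}
\label{section:smp}

Throughout this section, we fix a candidate $\pi^*\in\cA$ and write $X^*:=X^{\pi^*}$. Its adjoint equation is
\begin{equation}\label{eq:adjoint}
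dp=-\big[(r+\pi^{*\tp}\sigma\theta)\,p+\pi^{*\tp}\sigma q\big]\,dt+q^\tp dB,\qquad p(T)=-U'(X^*(T)).
\end{equation}
A solution consists of a continuous adapted process $p$ and a progressively measurable process $q$ with $\int_0^T|q|^2\,dt<\infty$ almost surely. This notion of solution and the sign convention are those of \cite{wiedermann}.

\subsection{A Necessary and Sufficient Optimality Condition}

Finiteness of $J$ is needed only on the set
\[
\cA^*:=\big\{\pi\in\cA \;\big|\; \tfrac12X^*\le X^\pi\le 2X^*\text{ on }[0,T]\text{ almost surely}\big\},
\]
which contains $\pi^*$.

\begin{assumption}\label{assumption:integrability}
We have $U(X^\pi(T))\in L^1$ for every $\pi\in\cA^*$.
\end{assumption}

Besides the product rule and monotone convergence, the proof uses two textbook facts.
\begin{itemize}
\item[(F)] A nonnegative local martingale $N$ with constant initial value satisfies $\E[N(T)]\le N(0)$, by Fatou's lemma.
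\item[(P)] The nearest point projection $P_K:\R^m\to K$ is continuous, and $(k-P_K(z))^\tp(z-P_K(z))\le0$ for all $z\in\R^m$ and $k\in K$; see \cite[Chapter I]{ks}.
\end{itemize}

\begin{theorem}\label{theorem:smp}
In the setting of Section \ref{section:problem}, let $\pi^*\in\cA$ satisfy Assumption \ref{assumption:integrability}. Let $(p,q)$ be a solution to \eqref{eq:adjoint} such that $pX^*$ is a martingale, and put $g:=-\sigma(p\theta+q)$. Then $\pi^*$ is optimal if and only if
\begin{equation}\label{eq:max}
\pi^{*\tp}g=\sup_{k\in K}k^\tp g\qquad\text{a.e.}
\end{equation}
\end{theorem}

\begin{proof}
Set $Y:=-p$ and $c:=x_0Y(0)$, so that $Y(T)=U'(X^*(T))$. The continuous martingale $YX^*$ has a nonnegative terminal value. Hence
\begin{equation}\label{eq:budget}
Y\ge0\qquad\text{and}\qquad \E[Y(T)X^*(T)]=c.
\end{equation}
For $\pi\in\cA$, the product rule applied to \eqref{eq:wealth} and \eqref{eq:adjoint} gives
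\[
d(YX^\pi)=X^\pi(\pi-\pi^*)^\tp g\,dt-X^\pi(p\,\sigma^\tp\pi+q)^\tp dB.
\]
Thus we can write
\begin{equation}\label{eq:product}
YX^\pi=L^\pi+A^\pi,\qquad A^\pi:=\int_0^\cdot X^\pi(\pi-\pi^*)^\tp g\,dt,
\end{equation}
where $L^\pi$ is a local martingale starting at $c$.

\medskip
\noindent\textit{Step 1. Necessary Condition: Mixing two wealth processes.}

\noindent Let $\pi^*$ be optimal. We claim that
\begin{equation}\label{eq:foc}
\E[Y(T)X^\pi(T)]\le c\qquad\text{for every }\pi\in\cA^*.
\end{equation}
For $\varepsilon\in(0,1]$, the mixture $X_\varepsilon:=(1-\varepsilon)X^*+\varepsilon X^\pi$ solves \eqref{eq:wealth} for the strategy
\[
\pi_\varepsilon:=\frac{(1-\varepsilon)X^*\pi^*+\varepsilon X^\pi\pi}{X_\varepsilon}.
\]
As a pointwise convex combination of $\pi^*$ and $\pi$, this strategy is $K$-valued and square-integrable. Since $\frac12X^*\le X_\varepsilon\le2X^*$, it lies in $\cA^*$. The quotients
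\[
\frac{U(X_\varepsilon(T))-U(X^*(T))}{\varepsilon}
\]
are therefore integrable, and their expectations are nonpositive by optimality. By concavity, they increase to $Y(T)(X^\pi(T)-X^*(T))$ as $\varepsilon\searrow0$. Monotone convergence and \eqref{eq:budget} yield \eqref{eq:foc}.

\medskip
\noindent\textit{Step 2. Necessary Condition: Testing one projected gradient step.}

\noindent Define the progressively measurable processes $h:=g/(1+|g|)$ and $\rho:=P_K(\pi^*+h)$. By (P),
\begin{equation}\label{eq:projection}
(k-\rho)^\tp(\pi^*+h-\rho)\le0\qquad\text{for all }k\in K.
\end{equation}
Taking $k=\pi^*$ and using $g=(1+|g|)h$, we obtain
\begin{equation}\label{eq:ascent}
|\rho-\pi^*|^2\le(\rho-\pi^*)^\tp h\le(\rho-\pi^*)^\tp g.
\end{equation}
In particular $|\rho-\pi^*|\le|h|\le1$, so that $\rho\in\cA$. It suffices to prove $\rho=\pi^*$ a.e., because \eqref{eq:projection} then becomes \eqref{eq:max}. To this end, let
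\[
\tau:=\inf\big\{t\in[0,T] \;\big|\; X^\rho(t)/X^*(t)\notin(\tfrac12,2)\big\}\wedge T,
\qquad
\pi:=\rho\,\mathbf 1_{[0,\tau]}+\pi^*\,\mathbf 1_{(\tau,T]}.
\]
By \eqref{eq:exponential}, the ratio $X^\pi/X^*$ is the continuous process $X^\rho/X^*$ stopped at $\tau$. Hence $\pi\in\cA^*$. Moreover, $A^\pi\ge0$ by \eqref{eq:ascent}. Consequently,
\[
2YX^*-L^\pi=Y(2X^*-X^\pi)+A^\pi
\]
is a nonnegative local martingale starting at $c$, and (F) gives $2c-\E[Y(T)X^\pi(T)]+\E[A^\pi(T)]\le c$. Together with \eqref{eq:ascent} and \eqref{eq:foc}, this shows
\[
\E\int_0^T X^\pi|\pi-\pi^*|^2\,dt\;\le\;\E[A^\pi(T)]\;\le\;\E[Y(T)X^\pi(T)]-c\;\le\;0.
\]
So $\pi=\pi^*$ a.e., and therefore $X^\rho(\tau)/X^*(\tau)=X^\pi(T)/X^*(T)=1$ almost surely. On $\{\tau<T\}$, however, this ratio equals $\frac12$ or $2$. It follows that $\tau=T$ almost surely, and $\rho=\pi=\pi^*$ a.e.

\medskip
\noindent\textit{Step 3. Sufficient Condition: Applying the tangent inequality.}

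\noindent Assume \eqref{eq:max} and let $\pi\in\cA$ be arbitrary. Then $A^\pi\le0$, so $L^\pi\ge YX^\pi\ge0$, and (F) gives $\E[Y(T)X^\pi(T)]\le c$. By concavity,
\[
U(X^\pi(T))\le U(X^*(T))+Y(T)\big(X^\pi(T)-X^*(T)\big).
\]
The right-hand side is integrable, and its expectation is at most $J(\pi^*)$ by \eqref{eq:budget}. Hence $J(\pi)\le J(\pi^*)$.
\end{proof}

\begin{remark}\label{remark:strength}
Theorem \ref{theorem:smp} contains \cite[Theorem 3.4]{wiedermann}. That theorem has the same conclusion and the same hypothesis on $(p,q)$. It further assumes that $0\in K$, that $U$ is $C^2$, strictly increasing and strictly concave, and that
\begin{equation}\label{eq:global}
U(X^\pi(T))\in L^1\quad\text{and}\quad X^\pi(T)\,U'(X^\pi(T))\in L^2\qquad\text{for all }\pi\in\cA,
\end{equation}
which implies Assumption \ref{assumption:integrability}. Finally, it requires one of the following conditions, in which $\eta$ ranges over the processes $(k-\pi^*)\mathbf 1_C$ with $k\in K$ and $C$ progressively measurable.
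\begin{enumerate}[(i)]
\item The function $x\mapsto xU'(x)$ is nonincreasing.
\item For each $\eta$, the quotients $\varepsilon^{-1}\big(U(X^{\pi^*+\varepsilon\eta}(T))-U(X^*(T))\big)$, $\varepsilon\in(0,1)$, are uniformly integrable.
\item For each $\eta$, these quotients have a common lower bound whose negative part is integrable.
\end{enumerate}
This last requirement can thus be deleted. In particular, the equivalence also holds under the original assumptions of Li and Zheng \cite[Theorem 5]{lizheng}, for the adjoint pair constructed in their Lemma 4 and with the pointwise condition understood a.e.
\end{remark}

\begin{remark}\label{remark:comparison}
The necessity proofs in \cite{lizheng,wiedermann} introduce the derivative of $\log X^{\pi^*+\varepsilon(\pi-\pi^*)}$ at $\varepsilon=0$ as an auxiliary process and localize it by a sequence of stopping times. They then exchange limit and expectation, which takes three separate cases in \cite{wiedermann}. A further It\^o computation follows, in which $L^2$ bounds show that the stochastic integrals are true martingales. Finally, the exceptional sets belonging to countably many points of $K$ are collected. In the proof above, the only limit is the monotone one in Step 1, and the only use of It\^o's formula is \eqref{eq:product}, which sufficiency needs in any case. No stochastic integral has to be shown to be a true martingale, and the projection treats all points of $K$ at once. Step 3 is a shortened form of Step 5 in \cite{wiedermann}.
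\end{remark}

\begin{remark}\label{remark:numeraire}
For strictly increasing $U$, one could also assemble a proof from the theory of num\'eraires. The first-order inequality says that $X^*(T)$ is a num\'eraire under the measure with density $Y(T)X^*(T)/c$. This is derived in \cite[Section 2.2]{kardaras} under a finiteness condition similar to Assumption \ref{assumption:integrability}. One would next upgrade this inequality to a supermartingale property of every ratio $X^\pi/X^*$, compute the new drifts by Girsanov's theorem, and apply \cite[Lemma 2.5]{kk}. It would remain to choose an exceptional set independent of $\pi$. Step 2 replaces these four stages. Its devices, namely writing a variational inequality as a fixed point equation for $P_K$ (see \cite[Chapter I]{ks}) and stopping a process to keep it bounded, are standard. We are not aware of an earlier proof of the SMP that combines them in this way.
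\end{remark}

\subsection{Existence of the Adjoint Process and the Case of Power Utility}

As in \cite{wiedermann}, the adjoint pair is part of the data of the theorem. For completeness, we recall its construction from \cite[Lemma 4]{lizheng} and \cite[Lemma 3.2]{wiedermann}, for which a first moment is enough.

\begin{lemma}\label{lemma:adjoint}
If $X^*(T)\,U'(X^*(T))\in L^1$, then \eqref{eq:adjoint} has a solution $(p,q)$ such that $pX^*$ is a martingale.
\end{lemma}

\begin{proof}
Every local martingale in the Brownian filtration has a version which is a constant plus a stochastic integral with respect to $B$; see \cite[Theorem V.3.4]{ry}. Apply this to $M(t):=-\E[X^*(T)U'(X^*(T))\,|\,\mathcal F_t]$. Then $p:=M/X^*$ is an It\^o process, say $dp=a\,dt+q^\tp dB$, and it has the required terminal value. The drift of $pX^*=M$ equals
\[
X^*\big[a+(r+\pi^{*\tp}\sigma\theta)\,p+\pi^{*\tp}\sigma q\big]
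\]
and must vanish a.e. This is \eqref{eq:adjoint}.
\end{proof}

\begin{corollary}\label{corollary:power}
Let $U(x)=\log x$, or $U(x)=x^\gamma/\gamma$ with $\gamma<1$ and $\gamma\neq0$. Let $\pi^*\in\cA$ be such that $J(\pi^*)$ is finite. Then \eqref{eq:adjoint} has a solution for which $pX^*$ is a martingale, and $\pi^*$ is optimal if and only if this solution satisfies \eqref{eq:max}.
\end{corollary}

\begin{proof}
Each of $U(x/2)$, $U(2x)$ and $xU'(x)$ is an affine function of $U(x)$, and hence integrable at $x=X^*(T)$. By the monotonicity of $U$, the first two give Assumption \ref{assumption:integrability}. The third allows us to apply Lemma \ref{lemma:adjoint}, and the claim follows from Theorem \ref{theorem:smp}.
\end{proof}

The following example shows that weakening \eqref{eq:global} matters already in Merton's problem.

\begin{example}\label{example:merton}
Let $m=1$, $K=\R$, $x_0=1$, $r=0$ and $\sigma=1$, let $\theta>0$ be constant, and let $U(x)=x^\gamma/\gamma$. For $\xi:=\exp(B(T/2))$, the strategy $\pi:=\xi\,\mathbf 1_{(T/2,T]}$ is admissible, and
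\[
\E\big[X^\pi(T)^{2\gamma}\,\big|\,\mathcal F_{T/2}\big]=\exp\Big(\tfrac T2\big(2\gamma\theta\xi+\gamma(2\gamma-1)\xi^2\big)\Big).
\]
Since $\E[e^{\delta\xi}]=\infty$ for every $\delta>0$, condition \eqref{eq:global} fails for $\gamma\in[\frac12,1)$ and for $\gamma<0$. Corollary \ref{corollary:power} nevertheless applies to every constant $\pi^*$. For such a strategy, $p$ is a negative deterministic function of time multiplied by $(X^*)^{\gamma-1}$. Hence $q=(\gamma-1)\pi^*p$ and $g=-p\,(\theta-(1-\gamma)\pi^*)$. As $K=\R$, condition \eqref{eq:max} means $g=0$, and we recover the Merton proportion $\pi^*=\theta/(1-\gamma)$.
\end{example}

\section{Conclusion}
\label{section:conclusion}

Both directions of the SMP come from the decomposition \eqref{eq:product}. Sufficiency applies Fatou's lemma to $L^\pi$. Necessity applies it to $2YX^*-L^\pi$ for one stopped projected gradient step, and combines the result with the first-order inequality for mixtures of wealth processes. Given Assumption \ref{assumption:integrability} and the martingale property of $pX^*$, the optimality condition behind the deep primal SMP algorithm therefore holds without any further hypothesis on $xU'(x)$ or on difference quotients.

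\medskip
\noindent\textbf{Note.} Where an arXiv identifier is listed below, section and theorem numbers refer to the arXiv version.

\end{document}
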